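# One Price, Private Forecasts: The Optimal Welfare–Volatility Tradeoff in Demand Response with Quality-of-Usage Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility company that guarantees every user a quality-of-usage (QoU) level, but announces one price to all of them, can lose a constant amount of welfare per user. We show that this *price of single price* can be removed while all users are still billed the same price in every slot. The company randomizes the price and sends the users private, truthful alerts about it.

In the model of Huang, Walrand and Ramchandran, our *private forecast algorithm* (PFA) comes within $O(1/P)$ of personalized pricing under a price cap $P$. It keeps every user's deficit deterministically bounded, and the rate $1/P$ is optimal.

We then allow arbitrary load shifting and weighted QoU requirements. For linear costs and signed prices of volatility $\sigma$, we determine the worst-case loss against direct load control, up to a logarithm, in terms of the approximate factorization norm of the QoU weights. With $T$ slots per day, the exact orders are $1/\sigma^2$ for daily energy requirements, $(\log T)^2/\sigma^2$ for time windows, and $T/\sigma^2$ for arbitrary sets of slots.

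## I. Introduction

Retail electricity is usually sold at a price common to many users whose needs differ. Huang, Walrand and Ramchandran [1] studied a utility company that must use such a price to keep each user's average consumption above an agreed level. A price low enough for one user then makes others overconsume. They named the resulting welfare loss the *price-of-single-price* (PoSP), expressed it as the difference of two optimal values, and measured it at 2–9% in simulations. They did not bound it or ask whether it can be avoided.

Their constraint combines two requirements: all users *pay* the same price, and all users *know* the same thing about it when they plan. We keep the first and drop the second. For example, let the price be $0$ with probability $0.95$ and $20$ otherwise. A user who is always warned of the high price faces a price of $0$ on 95% of days. A user who is never warned always faces an expected price of $1$. The two pay identical prices and neither is misled. Our question is how far this can be pushed with many users and many slots.

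Several lines of work are related.

On the demand response side, a common price is efficient in convex models where users enforce their own constraints [2], and asymptotically optimal in a mean-field model [3]. Signalling by a system operator is studied in [4].

On the pricing side, [5] and [6] bound the revenue lost by using one or a few prices, and [7] requires equal price distributions across groups. In [8], a seller discriminates through information about the buyer's valuation.

On the information side, we use the splitting lemma behind Bayesian persuasion [9], [10] and its private version [11]. Warnings about random enforcement [12] are a similar device. The limits on disagreement between Bayesian agents go back to [13]. They are quantified for a binary state in [14], [15], and [15] also uses Hilbert space arguments.

To our knowledge, these works neither (a) use information about a common price to recover the welfare of personalized prices, nor (b) determine how much volatility is needed to sustain a prescribed disagreement about a vector of prices. Our contributions are the following.

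- An online algorithm that reduces the PoSP to $O(1/P)$ per user, with deterministic per-user deficit bounds, and a matching lower bound (Theorems 2 and 3).
- For affine costs, an exact description of what a single billed price can achieve (Theorem 1).
- A sharp comparison with announced prices: for affine costs, loss $\epsilon$ takes $\Theta(1/\epsilon^2)$ tariff classes (Theorem 4).
- Our main result, the welfare–volatility tradeoff for load-shifting users under every finite family of QoU weights (Theorem 5 and Corollary 1).

Section II gives the model, Section III the algorithm, and Section IV its analysis. Section V treats load shifting, and Section VI concludes.

## II. System Model

There are $N$ users, and each day $k=0,1,\dots$ has $T$ slots. The procurement and demand models follow [1].

### A. Power procurement model

The market state $s(k)$ is i.i.d. on a finite set and becomes public on day $k-1$. It specifies, for each slot, a day-ahead price $\beta$ and an expected real-time price $\bar\alpha$, both in $[0,\delta]$. If the planned aggregate load is $y$, the least expected cost of serving it is

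$$C(y,t,s)=\min_{B\ge0}\Big\{\beta B+\bar\alpha\,\mathbb E\big[(y+w-X-B)^+\big]\Big\}.$$

Here $X$ is the renewable output and $w$ is the aggregate load noise. We use only that $C$ is nondecreasing and $\delta$-Lipschitz in $y$.

We call the cost *affine* if it is affine in $y$ on the feasible range, and write $c_t(s)\in[0,\delta]$ for its slope. This holds, with slope $\min(\beta,\bar\alpha)$, whenever the load always exceeds the renewable output, as in the simulations of [1].

### B. User demand model

User $n$ fixes a plan on day $k-1$. The actual load $L_n(k,t)$ is the planned load plus exogenous zero-mean noise, i.i.d. across days and bounded in magnitude by $w_n^{\max}$. Planned and actual loads lie in $[0,L_n^{\max}]$.

The expected utility $u_n(L,t)$ of planning $L$ is continuous and nondecreasing on a compact interval, where it varies by at most $R_n$. It need not be concave. A user who expects the price $x$ plans

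$$d_n(x,t)=\min\arg\max_L\{u_n(L,t)-xL\},$$

which is nonincreasing in $x$. The QoU requirement is

$$\liminf_{K\to\infty}\frac1{KT}\sum_{k<K}\sum_t\mathbb E[L_n(k,t)]\ge L_n^{\rm av}.\tag{1}$$

### C. Pricing policies and objective

Welfare$(k)$ is the total utility minus the procurement cost on day $k$. A policy's welfare is the $\liminf$ of its expected daily average. Prices lie in $[0,P]$ with $P>\delta$, and policies may be randomized and history dependent. We compare three kinds.

- A *public* policy announces one price vector to all users. This is the setting of [1].
- A *personalized* policy announces a separate price vector to each user.
- A *forecast* policy fixes one price vector $p(k)$ on day $k-1$, bills it to everyone, and discloses it after day $k$. On day $k-1$, user $n$ receives a private message $m_n(k)$.

Under a forecast policy, user $n$ knows the policy and responds to the correct conditional mean

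$$f_n(k)=\mathbb E\big[p(k)\mid \text{history before day }k,\ s(k),\ m_n(k)\big].\tag{2}$$

As in [1], users maximize their expected utility minus payment on each day. They may know the entire past of the system, but they do not see one another's current messages.

Let $W^{\rm pub}$, $W^{\rm diff}$ and $W^{\rm fc}$ be the corresponding suprema of welfare subject to (1). Charging user $n$ the price $f_n$ reproduces the loads of a forecast policy, so

$$W^{\rm pub}\le W^{\rm fc}\le W^{\rm diff}.$$

The PoSP of [1] is $W^{\rm diff}-W^{\rm pub}$.

Put $\rho=\delta/P$ and $G=\sum_n(R_n+\delta L_n^{\max})$. The analysis of PFA assumes that

$$\frac1T\sum_t d_n(0,t)-w_n^{\max}\ge L_n^{\rm av}+\rho L_n^{\max}\quad\text{for all }n.\tag{3}$$

For strictly increasing utilities, this is the feasibility condition of [1] with an additional margin $\rho$.

## III. Algorithm Design

We first show how one billed price imitates $N$ prices in a single slot. We then use deficit queues [1], [16] to choose the prices to be imitated.

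### A. Personalizing a single price

**Lemma 1.** Let $x_1,\dots,x_N\in[0,\delta]$. There are a random price $p\in\{\min_n x_n,\,P\}$ and private one-bit alerts with the following properties.

1. The *spike* $p=P$ has probability at most $\rho$.
2. Alerts are sent only when there is a spike.
3. $\mathbb E[p\mid n\text{ is not alerted}]=x_n$ for every $n$. ◇

*Proof.* See Appendix A. This is an instance of the splitting lemma [9].

### B. The Lyapunov approach

Fix $\epsilon\in(0,1]$, and let $S(k)$ be the number of spikes on day $k$. We maintain a deficit queue for each user and one queue for the spikes, all starting at zero:

$$Q_n(k+1)=[Q_n(k)+\Delta_n(k)]^+,\qquad \Delta_n(k)=TL_n^{\rm av}-\sum_tL_n(k,t),$$

$$Z(k+1)=[Z(k)+S(k)-\rho T]^+.$$

User $n$ receives the weight

$$\lambda_n(k)=\delta\min\{Q_n(k)/\theta_n,1\},\qquad \theta_n=TL_n^{\max}/\epsilon.$$

The drift inequality for such capped weights will be used twice.

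**Lemma 2.** Let $Q(0)=0$ and $Q(k+1)=[Q(k)+\Delta(k)]^+$, where $|\Delta(k)|\le H$. Let $\lambda(k)=\Lambda\min\{Q(k)/\theta,1\}$. Then on every sample path,

$$\frac1K\sum_{k<K}\lambda(k)\Delta(k)\ge-\frac{\Lambda H^2}{2\theta}.\qquad ◇$$

*Proof.* See Appendix A.

For target prices $x\in[0,P]^N$, define

$$F_t(x;\lambda,s)=\sum_n\big[u_n(d_n(x_n,t),t)+\lambda_nd_n(x_n,t)\big]-C\Big(\sum_nd_n(x_n,t),t,s\Big).$$

Every fixed $\lambda\ge0$ satisfies the weak duality bound

$$\mathbb E_s\sum_t\sup_xF_t(x;\lambda,s)-T\sum_n\lambda_nL_n^{\rm av}\ge W^{\rm diff}.\tag{4}$$

Indeed, the first term bounds the expected daily welfare plus $\lambda$-weighted load of any personalized policy. Averaging over days and applying (1) gives (4).

**Lemma 3.** Replacing $x_n$ by $\min(x_n,\delta)$ does not decrease $F_t$. Neither does replacing it by $0$ when $\lambda_n=\delta$. If the cost is affine, then $x_n=(c_t(s)-\lambda_n)^+$ maximizes $F_t$. ◇

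*Proof.* See Appendix A.

**Private Forecast Algorithm (PFA):**

- **On day $k-1$:**
  - *Targets.* For each slot, find $x$ within $\epsilon G$ of $\sup_xF_t(x;\lambda(k),s(k))$. Then make both replacements of Lemma 3.
  - *Price and alerts.* If $Z(k)>T/\epsilon$, announce a *free day*, with price $0$ in every slot. Otherwise apply Lemma 1 to the targets, independently in each slot.
  - *Procurement.* Buy the optimal base power for the resulting planned load.
- **On day $k$:** Cover any shortfall in the real-time market, bill the common price, and update the queues. ◇

For affine costs, the targets are given by the formula in Lemma 3. Pricing then needs neither the utility functions nor the market statistics.

## IV. Performance Analysis

We begin by identifying what a single billed price rules out.

**Theorem 1.** Suppose the cost is affine. Then $W^{\rm fc}$ equals the optimal welfare over personalized policies whose prices $x_n(k,t)$ have equal means, in the sense that $\mathbb E[x_n(k,t)\mid s(k)]$ does not depend on $n$. ◇

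*Proof.* See Appendix B.

Means can be equalized on events of probability $O(1/P)$. The next theorem does this online and for general costs.

**Theorem 2.** Under (3), PFA satisfies, for every $K\ge1$,

$$\frac1K\sum_{k<K}\mathbb E[\text{Welfare}(k)]\ge W^{\rm diff}-TG\Big(\frac\delta P+2\epsilon\Big).\tag{5}$$

Moreover, on every sample path and for all $n$ and $k$,

$$Q_n(k)\le 4TL_n^{\max}/\epsilon.\tag{6}$$

Consequently, $W^{\rm diff}-W^{\rm fc}\le TG\delta/P$. ◇

By (6), a user's shortfall over any run of consecutive days is at most $4TL_n^{\max}/\epsilon$, which implies (1). This bound involves neither the number of users nor their heterogeneity. The bound stated in [1] is on the sum of the deficits and involves both.

We prove (6) here and (5) in Appendix C.

*Proof of (6).* The queue $Z$ grows by at most $T$ in a day, and it does not grow when it exceeds $T/\epsilon$. Hence $Z(k)\le T/\epsilon+T$. It suffices to show by induction that

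$$Q_n(k)\le\theta_n+TL_n^{\max}+L_n^{\max}Z(k).$$

This holds at $k=0$. For the inductive step there are two cases.

(I) If $Q_n(k)<\theta_n$, then $Q_n(k+1)\le\theta_n+TL_n^{\max}$.

(II) If $Q_n(k)\ge\theta_n$, then $\lambda_n(k)=\delta$, so user $n$ expects price $0$ in every slot without a spike. By (3),

$$\sum_tL_n(k,t)\ge\sum_t\big(d_n(0,t)-w_n^{\max}\big)-S(k)L_n^{\max}\ge TL_n^{\rm av}-\big(S(k)-\rho T\big)L_n^{\max}.$$

Thus $\Delta_n(k)\le L_n^{\max}\big(Z(k+1)-Z(k)\big)$, which completes the induction. ∎

The rate $1/P$ cannot be improved, and raising the cap alone does not remove the loss.

**Theorem 3.** There is a two-user instance with affine cost, identical concave utilities and $\delta=L_n^{\max}=1$ such that, for every $P\ge2$, condition (3) holds and

$$W^{\rm diff}-W^{\rm pub}\ge\frac T8,\qquad W^{\rm diff}-W^{\rm fc}\ge\frac{T}{32P}.\qquad ◇$$

*Proof.* See Appendix D.

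The conventional remedy is to divide the users permanently into $M$ classes, each with its own announced price process. Let $W^{(M)}$ be the supremum of welfare over all such partitions and policies satisfying (1).

**Theorem 4.** Over all feasible instances with affine cost and $\delta=L_n^{\max}=1$, and for every cap $P>1$,

$$\frac1{320\sqrt M}\le\sup\frac{W^{\rm diff}-W^{(M)}}{NT}\le\frac4{\sqrt M}.\qquad ◇$$

*Proof.* See Appendix E.

In the worst case, then, one billed price with a cap of order $1/\epsilon$ does the work of $\Theta(1/\epsilon^2)$ announced tariffs.

## V. Load Shifting and General QoU Requirements

So far the slots could be treated one at a time. This fails when a load spans several slots, since one alert may disrupt the user's whole day. In addition, a requirement may count only certain slots, such as those before a deadline. We now allow both features.

### A. Model

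Let $\mathcal A\subset[0,1]^T$ be a finite family of weight vectors, each with largest entry $1$. Let $A$ be the matrix with these rows. Fix a margin $\kappa\in(0,3/4]$. In an *instance*, each user $n$ has:

- a compact set $\mathcal L_n\subset\{L\in\mathbb R^T_+:\|L\|_1\le1\}$ of daily load profiles;
- a continuous utility $U_n:\mathcal L_n\to[0,1]$;
- a weight vector $a_n\in\mathcal A$ and a target $\ell_n\ge0$, with $\max_{L\in\mathcal L_n}a_n\cdot L\ge\ell_n+\kappa$.

The user consumes a maximizer of $U_n(L)-f_n\cdot L$, with $f_n$ as in (2). QoU requires the $\liminf$ of the expected average of $a_n\cdot L_n(k)$ to be at least $\ell_n$.

The wholesale price $c(k)\in[0,1]^T$ is i.i.d. and public. Daily welfare is now measured per user, as $\frac1N\sum_n[U_n(L_n)-c\cdot L_n]$. The benchmark $W^{\rm fb}$ is the optimal welfare under QoU when the company chooses all loads directly.

Retail prices may take either sign. A policy has *volatility* at most $\sigma$ if its markup $v(k)=p(k)-c(k)$ satisfies

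$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E[v_t(k)^2]\le\sigma^2\quad\text{for every }t.$$

The loss of an instance is $W^{\rm fb}$ minus the supremum of welfare over forecast policies that meet QoU with volatility at most $\sigma$. It is $+\infty$ if there is no such policy. Let $\mathrm{Loss}(\mathcal A,\sigma)$ be the supremum of the loss over all instances, with any number of users.

### B. The optimal tradeoff

The *factorization norm* $\gamma_2(B)$ of a matrix is the least value of $\max_i\|\mathbf g_i\|\max_t\|\mathbf v_t\|$ over Euclidean vectors with $B_{it}=\langle\mathbf g_i,\mathbf v_t\rangle$. Define

$$\Gamma_\epsilon=\min\Big\{\gamma_2(A'):\max_{i,t}|A'_{it}-A_{it}|\le\epsilon\Big\},\qquad \Phi=\min_{0\le\epsilon\le1}\Big\{\epsilon+\frac{\Gamma_\epsilon^2}{\sigma^2}\Big\}.$$

Approximate factorization norms of this kind arise in communication complexity and are values of semidefinite programs [17]. Note that $\Gamma_\epsilon\ge1-\epsilon$ and $0<\Phi\le1$.

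**Theorem 5.** For every family $\mathcal A$ and every $\sigma>0$, the following hold.

(a) If $\Phi\le\kappa^3/256$, then $\mathrm{Loss}(\mathcal A,\sigma)\le1024\,\Phi/\kappa^3$. This is achieved online with one bit per user per day, without knowing the utilities, the sets $\mathcal L_n$ or the law of $c$.

(b) For every $\epsilon\in(0,1)$,

$$\mathrm{Loss}(\mathcal A,\sigma)\ge\min\Big\{\frac{\epsilon}{128\ln(4e/\epsilon)},\ \frac{\Gamma_\epsilon^2}{64\sigma^2}\Big\}.\tag{7}$$

In particular, $\mathrm{Loss}(\mathcal A,\sigma)\ge\Phi/\big(256\ln(8e/\Phi)\big)$. ◇

For fixed $\kappa$, the loss therefore tends to zero along a sequence of families and volatilities if and only if $\Phi\to0$. For the natural families below, the logarithm disappears.

**Corollary 1.** Fix $\kappa$ and let $T\ge2$. In each case below, $\mathcal A$ consists of the indicator vectors of the listed sets of slots. The stated order holds once $\sigma\ge C_\kappa\gamma$, where $C_\kappa$ depends only on $\kappa$. For smaller $\sigma$, the loss is $\Omega(1)$.

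| Slots counted by a requirement | $\gamma$ | $\mathrm{Loss}(\mathcal A,\sigma)$ |
|---|---|---|
| The whole day | $1$ | $\Theta(1/\sigma^2)$ |
| Any initial interval (deadlines), or any interval (windows) | $\log T$ | $\Theta((\log T)^2/\sigma^2)$ |
| Any nonempty set | $\sqrt T$ | $\Theta(T/\sigma^2)$ |

*Proof.* See Appendix G.

We prove part (a) of Theorem 5 here and part (b) in Appendix F. We use Grothendieck's inequality, whose constant is less than $2$ [18], in the following form (see [17]): *if $\gamma_2(A')=\Gamma>0$, then $A'/(2\Gamma)$ is a convex combination of matrices $\xi\chi^{\mathsf T}$, where $\xi$ and $\chi$ are sign vectors.*

**Lemma 4.** Let $\gamma_2(A')=\Gamma>0$, $\eta\in(0,1/2]$ and $\lambda_n\in[0,\Lambda]$. Let $a_n'$ be the row of $A'$ belonging to user $n$. There are a random markup $v$ and private alerts such that each user is alerted with probability $\eta$, and

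$$\mathbb E[v\mid n\text{ is not alerted}]=-\lambda_na_n',\qquad\mathbb E[v_t^2]\le8\Lambda^2\Gamma^2/\eta.\qquad ◇$$

*Proof.* Take random sign vectors with $\mathbb E[\xi_i\chi_t]=A'_{it}/(2\Gamma)$. Negating both with probability $1/2$ makes their means zero. Put $\mu=2(1-\eta)\Lambda\Gamma/\eta$.

With probability $1-2\eta$, set $v=0$ and alert nobody. Otherwise set $v=\mu\chi$, and alert a user $n$ of row $i$ with probability $(1+\xi_i\lambda_n/\Lambda)/2$. The overall alert probability is $\eta$, and

$$\mathbb E[v\,\mathbf 1\{n\text{ not alerted}\}]=-\eta\mu\frac{\lambda_n}{\Lambda}\frac{a_n'}{2\Gamma}=-(1-\eta)\lambda_na_n'.$$

Finally, $\mathbb E[v_t^2]=2\eta\mu^2\le8\Lambda^2\Gamma^2/\eta$. ∎

*Proof of Theorem 5(a).* Let $\epsilon$ attain $\Phi$, and let $A'$ attain $\Gamma_\epsilon$. Set

$$\Lambda=4/\kappa,\qquad \eta=8\Lambda^2\Gamma_\epsilon^2/\sigma^2.$$

Then $2\epsilon+\eta\le128\Phi/\kappa^2\le\kappa/2$. Run the queues of Lemma 2 with $\Delta_n=\ell_n-a_n\cdot L_n$, $H=1$ and $\theta=1/\eta$. On each day, apply Lemma 4 to the current weights $\lambda_n$. The volatility is at most $\sigma$.

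*Welfare.* Let $J_n(L)=U_n(L)-c\cdot L+\lambda_n(a_n\cdot L-\ell_n)$. An unalerted user expects the price $c-\lambda_na_n'$, and so maximizes $J_n$ to within $2\Lambda\epsilon$. An alerted user falls short of the maximum by at most $2+\Lambda$.

As in (4), $\frac1N\sum_n\mathbb E_c\max_LJ_n(L)\ge W^{\rm fb}$ for every fixed $\lambda\ge0$. The current weights are independent of $c(k)$, so Lemma 2 bounds the loss by

$$2\Lambda\epsilon+(2+\Lambda)\eta+\Lambda\eta/2\le2\Lambda(\epsilon+\eta)\le1024\,\Phi/\kappa^3.$$

*QoU.* If $Q_n\ge\theta$, then $\lambda_n=\Lambda$. Compare the unalerted choice with a maximizer of $a_n\cdot L$. Since $|U_n(L)-c\cdot L|\le1$, that choice satisfies

$$a_n\cdot L_n\ge\ell_n+\kappa-2/\Lambda-2\epsilon\ge\ell_n+\eta.$$

The conditional mean of $a_n\cdot L_n$ is then at least $(1-\eta)(\ell_n+\eta)\ge\ell_n$. Hence, whatever the value of $Q_n$, the expected daily increase of $Q_n^2$ is at most $2\theta+1$. It follows that $\mathbb E[Q_n(K)]=O(\sqrt K)$. As $\sum_{k<K}\Delta_n(k)\le Q_n(K)$, QoU holds. ∎

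## VI. Conclusion

Billing all users the same price need not cause a constant welfare loss. Private, truthful alerts reduce the loss to order $1/P$ in the model of [1]. With load shifting, the volatility that this requires is governed by the factorization norm of the QoU weights.

The results rely on risk-neutral users who plan a day ahead and do not share their current alerts. If all alerts are shared, the policy is equivalent to a public one. Theorem 5 also assumes linear costs and signed prices, and it leaves a logarithmic gap for general families.

## Appendix A – Proofs of Lemmas 1–3

*Lemma 1.* Let $b=\min_nx_n$ and $\bar x=\max_nx_n$. If $b=\bar x$, take $p=b$. Otherwise let

$$q=\frac{\bar x-b}{P-b}\le\rho.$$

Set $p=P$ with probability $q$, and $p=b$ otherwise. Given a spike, leave user $n$ unalerted with probability

$$\phi_n=\frac{(1-q)(x_n-b)}{q(P-x_n)}.$$

This increases from $0$ to $1$ as $x_n$ goes from $b$ to $\bar x$. Finally,

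$$\mathbb E[(p-x_n)\mathbf 1\{n\text{ not alerted}\}]=(1-q)(b-x_n)+q\phi_n(P-x_n)=0.\qquad∎$$

*Lemma 2.* Define $\Psi$ on $\mathbb R$ by $\Psi(0)=0$ and $\Psi'(z)=\Lambda\min\{z^+/\theta,1\}$. Then $\Psi(z^+)=\Psi(z)\ge0$, and $\Psi'$ is $(\Lambda/\theta)$-Lipschitz. Hence

$$\Psi(Q(k+1))-\Psi(Q(k))\le\lambda(k)\Delta(k)+\frac{\Lambda H^2}{2\theta}.$$

Summing over $k<K$ gives the claim. ∎

*Lemma 3.* Lowering $x_n$ raises the plan from $L$ to some $L'\ge L$, and raises the cost by at most $\delta(L'-L)$.

If the new price is $\delta$, the optimality of $L'$ gives $u_n(L',t)-u_n(L,t)\ge\delta(L'-L)$. If $\lambda_n=\delta$, the term $\lambda_n(L'-L)$ covers the cost. In both cases the remaining term of $F_t$ does not decrease.

For affine cost, user $n$ contributes $u_n(L,t)-(c_t-\lambda_n)L$ to $F_t$. If $c_t\ge\lambda_n$, this is maximized by $d_n(c_t-\lambda_n,t)$. Otherwise it is increasing in $L$, and price $0$ induces the largest attainable load. ∎

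## Appendix B – Proof of Theorem 1

By (2), $\mathbb E[f_n(k)\mid s(k)]=\mathbb E[p(k)\mid s(k)]$ for all $n$. So every forecast policy yields a personalized policy with equal means.

Conversely, fix $k$, $t$ and $s(k)$. Let $\mu_n$ be the conditional law of $x_n(k,t)$, and let $m$ be the common mean. With affine cost, the expected welfare and loads depend only on these laws.

If $m\in\{0,P\}$, announce $m$. Otherwise set $p=P$ with probability $m/P$ and $p=0$ with the remaining probability. Send user $n$ a sample from

$$\frac{x\,\mu_n(dx)}{m}\ \text{ if }p=P,\qquad \frac{(P-x)\,\mu_n(dx)}{P-m}\ \text{ if }p=0.$$

The message has law $\mu_n$, and the conditional mean of $p$ given the message $x$ is $x$. Doing this with fresh randomness in each slot reproduces all expected welfares and loads. ∎

## Appendix C – Proof of (5) of Theorem 2

We first bound the number of free days. Condition on the past and on $s(k)$.

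On an ordinary day, $0\le S\le T$ and $\mathbb ES\le\rho T$. Therefore

$$\mathbb E(S-\rho T)^2\le(1-2\rho)T\,\mathbb ES+\rho^2T^2\le\rho T^2,$$

so $Z^2$ increases by at most $\rho T^2$ in expectation. On a free day, $S=0$ and $Z>T/\epsilon$, so $Z^2$ increases by at most $\rho T^2-2\rho T^2/\epsilon$. Since $Z(K)^2\ge0$, the expected number of free days among the first $K$ is at most $\epsilon K/2$.

Next we compare the value of $F_t$ at the users' forecasts with its value at the targets.

- In an ordinary slot without a spike, the two values agree.
- In a slot with a spike, loads can only fall. The cost does not rise, and the other terms fall by at most $G$.
- On a free day, loads can only rise. Only the cost term can worsen, by at most $\delta\sum_nL_n^{\max}\le G$.

Since $\lambda(k)$ is independent of $s(k)$, inequality (4) gives

$$\mathbb E\Big[\text{Welfare}(k)-\sum_n\lambda_n(k)\Delta_n(k)\Big]\ge W^{\rm diff}-TG\big(\epsilon+\rho+\Pr[\text{day }k\text{ is free}]\big).$$

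Apply Lemma 2 with $H=TL_n^{\max}$ and $\Lambda=\delta$. It shows that the average of $\sum_n\lambda_n\Delta_n$ is at least $-\epsilon TG/2$. Averaging the display over $k<K$ proves (5). ∎

## Appendix D – Proof of Theorem 3

Take $C(y)=y$, no noise, and $u_n(L)=L-L^2/2$ on $[0,1]$. Then $d_n(x)=(1-x)^+$, and the welfare in a slot is $-(L_1^2+L_2^2)/2$. Let $L_1^{\rm av}=0$ and $L_2^{\rm av}=1/2$. The personalized prices $1$ and $1/2$ earn $-1/8$ per slot.

Consider any feasible forecast policy, and sample a slot uniformly from the first $K$ days. Put

$$D_1=\tfrac12\mathbb E[L_1^2],\qquad D_2=\tfrac12\mathbb E\big[(L_2-\tfrac12)^2\big].$$

Since $\mathbb EL_2\ge1/2-o(1)$ as $K\to\infty$, the loss per slot is at least $D_1+D_2-o(1)$.

Under a public policy, $L_1=L_2$, so $D_1\ge1/8-o(1)$.

Under any forecast policy, $\mathbb Ef_1=\mathbb Ef_2$. Hence

$$1-\sqrt{2D_1}\le\mathbb Ef_1=\mathbb Ef_2\le1-\mathbb EL_2+P\Pr[L_2=0]\le\tfrac12+8PD_2+o(1).$$

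So either $D_1\ge1/32$ or $D_2\ge1/(32P)-o(1)$. ∎

## Appendix E – Proof of Theorem 4

*Upper bound.* Let $m=\lfloor\sqrt M\rfloor$. Let $D_n(\lambda)$ be user $n$'s mean load per slot under the prices $(c_t-\lambda)^+$. It is nondecreasing in $\lambda$.

For $0\le i<m$ and $1\le j\le m$, tariff $(i,j)$ draws a discount each day. It uses $\lambda=(i+1)/m$ with probability $j/m$, and $\lambda=i/m$ otherwise. Along the lexicographic order of the tariffs, a user's mean load rises in steps of at most $1/m$. The last tariff has price $0$, so it satisfies (1). Give each user the first tariff that satisfies (1).

By Lemma 3 and (4), the loss per slot is at most

$$\sum_n\mathbb E\big[\lambda_n\big(D_n(\lambda_n)-L_n^{\rm av}\big)\big].$$

For a user on tariff $(i,j)$, the corresponding term is at most $\frac im\,\mathbb E[D_n(\lambda_n)-L_n^{\rm av}]+\frac1m$. Either $i=0$, or the mean excess load is at most $1/m$. Each term is therefore at most $2/m\le4/\sqrt M$.

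*Lower bound.* Let $m=\lceil\sqrt{2M}\rceil\le2\sqrt M$ and $h=1/(2m)$. Take $C(y)=y$ and no noise. For $0\le i,j<m$, create one user with

$$u(L)=(i+1)hL-\frac h2L^2\ \text{ on }[0,1],\qquad L^{\rm av}=\ell=\frac13+\frac j{3m}.$$

A personalized price induces $L=\ell$. Given a feasible $M$-class policy, sample a slot uniformly from the first $K$ days. Relative to $L=\ell$, the welfare lost on this user is

$$\big(1-u'(\ell)\big)(\mathbb EL-\ell)+\frac h2\mathbb E(L-\ell)^2.$$

Here $1-u'(\ell)\in[1/2,1]$ and $\mathbb EL-\ell\ge-o(1)$.

Call the user *well served* if this loss is below $h/40$. For large $K$, a well-served user has

$$\mathbb E(L-\ell)^2<\frac1{18},\qquad |\mathbb EL-\ell|<\frac h{20}.$$

A price outside $(ih,(i+1)h)$ gives $L\in\{0,1\}$, and hence $(L-\ell)^2\ge1/9$. So the price of a well-served user lies in this interval with probability greater than $1/2$.

Two well-served users in one class therefore have the same $i$. They then have the same load, and so the same $j$. At most $M\le m^2/2$ users are thus well served. The average loss is at least $h/80-o(1)$, and $h/80\ge1/(320\sqrt M)$. ∎

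## Appendix F – Proof of Theorem 5(b)

We turn a dual certificate for $\Gamma_\epsilon$ into a population of users, each of whom tests one linear functional of the forecast.

**Step 1: the certificate.** The dual norm $\gamma_2^*(Y)$ is the maximum of $\sum_{i,t}Y_{it}\langle\mathbf g_i,\mathbf v_t\rangle$ over vectors of norm at most one. By the minimax theorem, some $Y$ with $\gamma_2^*(Y)\le1$ satisfies

$$\langle Y,A\rangle=\Gamma_\epsilon+\epsilon\nu,\qquad\nu=\sum_{i,t}|Y_{it}|.\tag{8}$$

Since $\Gamma_\epsilon>0$, we have $\nu>0$. Write row $i$ of $Y$ as $\nu_iy_i$, with $\nu_i\ge0$ and $\|y_i\|_1=1$. Then $\sum_i\nu_i=\nu$.

The semidefinite program defining $\gamma_2^*(Y)$ is strictly feasible. Its dual gives nonnegative numbers $\omega_i,\omega'_t$, of total sum at most $2$, such that

$$2\sum_{i,t}Y_{it}\langle\mathbf g_i,\mathbf v_t\rangle\le\sum_i\omega_i\|\mathbf g_i\|^2+\sum_t\omega'_t\|\mathbf v_t\|^2$$

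for all vectors in any Hilbert space. Scale the $\mathbf g_i$ by a common factor and the $\mathbf v_t$ by its inverse, and optimize that factor. Since $(\sum_i\omega_i)(\sum_t\omega_t')\le1$, we obtain, after normalizing $\omega$ to a probability vector,

$$\sum_{i,t}Y_{it}\langle\mathbf g_i,\mathbf v_t\rangle\le\Big(\sum_i\omega_i\|\mathbf g_i\|^2\Big)^{1/2}\max_t\|\mathbf v_t\|.\tag{9}$$

**Step 2: the population.** Let $c\equiv\mathbf 1$ and $b=\epsilon/4$. For each row $a_i$ of $A$, create two user types $(i,j)$, with $j\in\{0,1\}$. Both have weight vector $a_i$. Their profiles are

$$L(r)=\frac{|y_i|-ry_i}{4},\qquad r\in[-1,1],$$

where $|y_i|$ is taken entrywise, together with one coordinate vector $L^\circ$ for which $a_i\cdot L^\circ=1$. The target is $\ell_i=a_i\cdot L(0)\le1/4$, so the margin condition holds.

Define a penalty $\varphi$, with values in $[0,1/4]$, by

$$\varphi(L(r))=\frac14\int_0^{|r|}\min\{1,b^{1-2\tau}\}\,d\tau,\qquad\varphi(L^\circ)=\frac14.$$

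With $z_{ij}=\mathbf 1-ja_i$, type $(i,j)$ has the utility

$$U(L)=\tfrac14+z_{ij}\cdot L-\varphi(L)\in[0,1].$$

Choose a positive rational probability vector $\pi$ with $\pi_i\ge(\omega_i+\nu_i/\nu)/4$. Give each type $(i,j)$ a share $\pi_i/2$ of the population.

A user of type $(i,j)$ contributes welfare $\frac14-j\,a_i\cdot L-\varphi(L)$. Direct control with $L=L(0)$ is feasible and earns $\frac14-j\ell_i$.

Fix a forecast policy that meets QoU with volatility at most $\sigma$. Let $D^{(K)}$ be its expected penalty, averaged over the users and the first $K$ days. By QoU, its loss is at least

$$D=\limsup_{K\to\infty}D^{(K)}.$$

**Step 3: a small penalty forces an accurate forecast.** Consider a user of type $(i,j)$ with forecast $f$. Put

$$\zeta=(f-z_{ij})\cdot y_i,\qquad\psi=\mathbf 1\{|\zeta|>1\}.$$

We claim that the chosen profile satisfies

$$\psi\le8\varphi,\qquad(1-\psi)|\zeta|\le b+8\ln(1/b)\,\varphi.\tag{10}$$

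If the user chooses $L^\circ$, both inequalities follow from $\varphi=1/4$ and $b\le1/4$. Otherwise the chosen $r$ maximizes $r\zeta-4\varphi(L(r))$, and there are three cases.

- If $|\zeta|>1$, then $|r|=1$, so $\varphi\ge1/8$.
- If $b\le|\zeta|\le1$, then $|r|\ge\tau_0$, where $b^{1-2\tau_0}=|\zeta|$. Integrating up to $\tau_0$ gives $4\varphi\ge(|\zeta|-b)/(2\ln(1/b))$.
- If $|\zeta|<b$, then (10) is immediate.

**Step 4: using the common price.** Sample a day uniformly from the first $K$. From each type, select a user with the least expected penalty. Let $D_i$ be the sum of the expected penalties of the two users selected for row $i$. Then $\sum_i\pi_iD_i\le2D^{(K)}$, and the choice of $\pi$ gives

$$\sum_i\omega_iD_i\le8D^{(K)},\qquad\sum_i\nu_iD_i\le8\nu D^{(K)}.\tag{11}$$

Write $\zeta_{ij}$ and $\psi_{ij}$ for the variables of the selected users. The indicator $\psi_{ij}$ is a function of that user's forecast, and $p-z_{ij}=v+ja_i$. So (2) gives

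$$e_{ij}:=\mathbb E[(1-\psi_{ij})\zeta_{ij}]=\mathbb E\big[(1-\psi_{ij})(v+ja_i)\cdot y_i\big].$$

Both users pay the same price, so the term $\mathbb E[v\cdot y_i]$ cancels in $e_{i1}-e_{i0}$. Rearranging,

$$a_i\cdot y_i=e_{i1}-e_{i0}+(a_i\cdot y_i)\,\mathbb E\psi_{i1}+\mathbb E\big[(\psi_{i1}-\psi_{i0})\,v\cdot y_i\big].$$

By (10) and $|a_i\cdot y_i|\le1$, the first three terms on the right total at most $2b+8\ln(e/b)D_i$.

Multiply by $\nu_i$ and sum over $i$. To the last term, apply (9) in $L^2$, with $\mathbf g_i=\psi_{i1}-\psi_{i0}$ and $\mathbf v_t=v_t$. By (10), $\|\mathbf g_i\|^2\le8D_i$. With (11), we obtain

$$\langle Y,A\rangle\le2b\nu+64\ln(e/b)\,\nu D^{(K)}+8\sqrt{D^{(K)}}\,\max_t\sqrt{\mathbb E[v_t^2]}.$$

Take the $\limsup$ in $K$, and substitute (8) and $b=\epsilon/4$:

$$\Gamma_\epsilon+\frac{\epsilon\nu}2\le64\ln(4e/\epsilon)\,\nu D+8\sigma\sqrt D.$$

So either $64\ln(4e/\epsilon)D\ge\epsilon/2$ or $8\sigma\sqrt D\ge\Gamma_\epsilon$. This proves (7).

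For the last assertion, take $\epsilon=\Phi/2$. The definition of $\Phi$ then gives $\Gamma_\epsilon^2/\sigma^2\ge\Phi/2$, and (7) yields the stated bound. ∎

## Appendix G – Proof of Corollary 1

By Theorem 5(a), and by (7) with $\epsilon=1/4$, it suffices to show that $\Gamma_0=O(\gamma)$ and $\Gamma_{1/4}=\Omega(\gamma)$. These estimates are classical, and we include the short arguments.

*Upper bounds.* For the whole day, $\Gamma_0=1$. Every interval is a disjoint union of $O(\log T)$ dyadic intervals, and every slot lies in $O(\log T)$ dyadic intervals. Factoring through them gives $\Gamma_0=O(\log T)$. For arbitrary sets, the factorization $A=AI$ gives $\Gamma_0\le\sqrt T$.

*Lower bounds.* In all cases $\Gamma_{1/4}\ge3/4$. Consider an $m\times m$ submatrix of $A$, and a matrix $H$ that is positive on its ones and negative on its zeros. Let $A'$ approximate this submatrix entrywise within $1/4$, and let $J$ be the all-ones matrix. By the Cauchy–Schwarz inequality, $\langle H,B\rangle\le m\|H\|_{\rm op}\,\gamma_2(B)$ for every $B$. Hence

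$$\frac14\sum_{i,t}|H_{it}|\le\langle H,A'-J/2\rangle\le m\|H\|_{\rm op}\big(\gamma_2(A')+\tfrac12\big).$$

For deadlines, and therefore for windows, take $m=T$ and $H_{it}=1/(i-t+\frac12)$. This is a section of a Toeplitz operator whose symbol has modulus $\pi$, so $\|H\|_{\rm op}\le\pi$. Each row has absolute sum at least $\ln T$. Thus

$$\Gamma_{1/4}\ge\frac{\ln T}{4\pi}-\frac12.$$

For arbitrary sets, take a Sylvester Hadamard matrix of order $m\in(T/2,T]$. Its norm is $\sqrt m$, so $\Gamma_{1/4}\ge\sqrt m/4-1/2$. Together with $\Gamma_{1/4}\ge3/4$, these bounds give the stated orders. ∎
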